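\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newlist{enum}{enumerate}{2}
\setlist[enum]{itemsep=0ex,topsep=1ex,leftmargin=4ex,label={\arabic*})}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\var}{Var}
\def\cf#1{\mathbf{1}\{#1\}}
\def\Cal#1{\mathcal{#1}}
\def\vf#1{\boldsymbol{#1}}
\def\sev{\lambda_\star}
\def\toi{\to\infty}
\def\im{\mathrm{i}}
\def\dd{\,\mathrm{d}}

\begin{document}
\begin{center}
  \textbf{\large The spectral gap of random Markov matrices\\
    with independent exchangeable rows}\\[1.5ex]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Let an $n\times n$ Markov matrix have i.i.d.\ rows with exchangeable entries. Suppose $n$ times the law of an entry converges on $(0,1]$ to a measure $\nu$ that is not a unit point mass, and put $\rho=\min_{1\le s\le2}(\int w^s\dd\nu)^{1/s}$. Assume either that $\int w\dd\nu=1$, or that the matrix is a sparse one, with row degrees of bounded second moment, completed by uniform jumps. It is shown that the second largest absolute eigenvalue converges in distribution to an explicit law with left endpoint $\rho$, and that unboundedly many eigenvalues approach the circle of radius $\rho$. This radius can be strictly smaller than the usual second moment value $(\int w^2\dd\nu)^{1/2}$. The result gives the limit law of the spectral gap for the directed version of Chi's regularized Erd\H{o}s--R\'enyi matrix, for all values of its two parameters, where the radius has three phases. It also gives the limit law for row-normalized i.i.d.\ weights with tail index $\alpha\in(0,1)$. There it confirms the conjecture of Bordenave, Caputo, Chafa\"i and Piras that the limiting spectral distribution lies in a disc of radius less than 1.
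\end{abstract}

\section{Introduction}\label{s:intro}
For an $n\times n$ Markov matrix $M$, list the eigenvalues as $\lambda_1(M)=1,\lambda_2(M),\ldots,\lambda_n(M)$ by decreasing modulus, and put $\sev(M)=|\lambda_2(M)|$. Chi \cite{chi} asked how to sample a large $M$ so that its spectral gap $1-\sev(M)$ is under control. Let $1_n$ be the column vector of $n$ ones and $J_n=1_n1_n'/n$. The proposal in \cite{chi} is to normalize the rows of $cJ_n+A_n$, where $c>0$ and $A_n$ is the adjacency matrix of an Erd\H{o}s--R\'enyi graph with mean degree $p$. That paper bounds $\sev$ for this reversible model, and asks whether $\sev$ has a nonrandom limit or a nondegenerate limit law.

We study the same question without reversibility. If the $n^2$ entries of $A_n$ are i.i.d., then the resulting Markov matrix has i.i.d.\ rows, and the entries within a row are exchangeable. So do the random walk on a random $d$-out digraph and the dense and heavy-tailed ensembles of \cite{bcc12,bccp}. Mixing times of chains with independently permuted rows are found in \cite{bcs}. They do not determine the gap, because the matrices are far from normal.

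The known results on the gap are expressed through second moments. For the random walk on the directed configuration model, Coste \cite{coste21} bounds $\sev$ from above by the larger of a second moment quantity and the largest transition probability. The cavity method gives a second moment formula for the edge of the spectrum of sparse oriented matrices \cite{nm}. Lower bounds are harder, as there is no variational principle. For the unnormalized adjacency matrix of the directed Erd\H{o}s--R\'enyi graph with $p>1$, Coste and Zhu \cite{cz} recently showed that the second largest modulus tends to $\sqrt p$, by locating the edge of the limiting spectral distribution of \cite{sss}. A lower bound for the directed configuration model, whose rows are dependent, is the subject of \cite{bz}. We shall see that when the transition probabilities vary, the second moment does not always give the correct radius.

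The setting is as follows. Let $K_n$ be a random $n\times n$ matrix with nonnegative entries and row sums at most 1. Assume that its rows are i.i.d., and that the law of a row, diagonal entry included, is invariant under permutations of its entries. Spread the missing mass of each row uniformly to get the Markov matrix
\begin{align}\label{e:M}
  M_n=K_n+(I_n-K_n)J_n.
\end{align}
The case $M_n=K_n$ is allowed. Let $\nu_n=n\pr\{(K_n)_{11}\in\cdot\,\}$, restricted to $(0,1]$. We assume throughout that
\begin{align}\label{e:nu}
  \nu_n\to\nu\quad\text{vaguely on }(0,1].
\end{align}
Since $\int w\dd\nu_n\le1$, this always holds along a subsequence. Define
\begin{align}\label{e:rho}
  \phi(s)=\int w^s\,\nu(\mathrm dw),\qquad
  \rho=\min_{1\le s\le2}\phi(s)^{1/s}.
\end{align}
Let $\nu^{(k)}$ be the image of $\nu^{\otimes k}$ under $(w_1,\ldots,w_k)\mapsto w_1\cdots w_k$, and let $\Pi_1,\Pi_2,\ldots$ be independent Poisson processes with intensities $\nu^{(k)}/k$. The points of $\Pi_k$ represent the weights of the cycles of length $k$. Denote by $\Cal E$ the point process formed by all the complex $k$th roots of all $w\in\Pi_k$ with $w>\rho^k$, $k\ge1$.

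\begin{theorem}\label{t:main}
  Assume \eqref{e:nu}.
  \begin{enum}
  \item As a point process on $\{|\lambda|>\rho\}$, the eigenvalues $\lambda_2(M_n),\ldots,\lambda_n(M_n)$ converge in distribution to $\Cal E$.
  \item Suppose $\nu$ is not a unit point mass, and at least one of the following holds.
    \begin{enumerate}[label={\rm(\alph*)},itemsep=0ex,topsep=.5ex]
    \item $\phi(t)\ge\rho^t$ for all $t\in(0,1)$. This is automatic if $\phi(1)=1$.
    \item The number of nonzero entries in a row of $K_n$ has second moment bounded in $n$.
    \end{enumerate}
    Then for any fixed $l$ and $\epsilon>0$, $\pr\{|\lambda_l(M_n)|>\rho-\epsilon\}\to1$. Moreover, $\sev(M_n)$ converges in distribution to a random variable $\Lambda\ge\rho$ with
    \begin{align}\label{e:law}
      \pr\{\Lambda\le x\}=\exp\Big\{-\sum_{k\ge1}\frac1k\,\nu^{(k)}\big((x^k,1]\big)\Big\},
      \qquad\rho\le x\le1.
    \end{align}
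  \end{enum}
\end{theorem}

Thus the limit depends on the rows only through the law of one entry. If $\nu=0$, the theorem says that $\sev(M_n)\to0$. Otherwise, under the conditions of part 2), the minimum in \eqref{e:rho} is attained at a unique point $s_*$. The second moment value $\phi(2)^{1/2}$ is the correct radius exactly when $s_*=2$. The passage to $s_*<2$ is analogous to the freezing of directed polymers with complex weights on a tree \cite{des}, which Cook and Derrida \cite{cd} related to products of independent sparse matrices. The law of $\Lambda$ always has an atom at $\rho$, and it is degenerate if and only if $\nu((\rho,1])=0$.

The first application answers the question of \cite{chi} for the directed model. Both alternatives occur.

\begin{cor}\label{c:ER}
  Fix $c>0$ and $p>0$. Let the $n^2$ entries of $A_n$ be i.i.d.\ $\mathrm{Bern}(p/n)$, and let $M_n$ be obtained by normalizing the rows of $cJ_n+A_n$. Then both parts of Theorem \ref{t:main} apply, with $\nu$ equal to $p$ times the law of $1/(1+c+\xi)$, $\xi\sim\mathrm{Po}(p)$.
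  \begin{enum}
  \item The limit $\Lambda$ is nonrandom if and only if $p\mean(1+c+\xi)^{-2}\ge(1+c)^{-2}$. In that case $\Lambda=[p\mean(1+c+\xi)^{-2}]^{1/2}$.
  \item For each $c$, $s_*=1$ if $p\le1$, $s_*=2$ if $p$ is large, and $1<s_*<2$ for a nonempty open set of $p$.
  \end{enum}
\end{cor}

The phase $s_*=1$ is produced by the term $cJ_n$. For $p<1$ the digraph has only a bounded number of cycles in probability. Nevertheless, $M_n$ has unboundedly many eigenvalues with modulus close to $\mean[\xi/(c+\xi)]$.

\begin{cor}\label{c:heavy}
  Let $M_n$ be obtained by normalizing the rows of a matrix of $n^2$ i.i.d.\ positive random variables, whose fixed law has a regularly varying tail of index $-\alpha$, $0<\alpha<1$. Then both parts of Theorem \ref{t:main} apply, with
  \[
    \rho=\min_{1\le s\le2}\Big[\frac{\Gamma(s-\alpha)}{\Gamma(s)\Gamma(1-\alpha)}\Big]^{1/s}.
  \]
  The limit $\Lambda$ is nondegenerate and is less than 1 almost surely. There is $\alpha_0\in(0,1)$ such that $\rho=\sqrt{1-\alpha}$ for $\alpha\le\alpha_0$ and $\rho<\sqrt{1-\alpha}$ for $\alpha>\alpha_0$.
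\end{cor}

Numerically, $\alpha_0\approx0.68$. Under a smoothness assumption, the empirical spectral distribution of this ensemble is shown to converge in \cite{bccp}, where it is conjectured that the limit lives in a disc strictly smaller than the unit disc. By Corollary \ref{c:heavy}, it is supported in $\{|\lambda|\le\rho\}$. In contrast, with symmetric weights the gap tends to 0 \cite{bcc11}.

Theorem \ref{t:main} does not cover the reversible model of \cite{chi}. It also does not assert that a positive fraction of the eigenvalues lies near the circle of radius $\rho$.

Part 1) is proved in Sections \ref{s:upper} and \ref{s:conv} by the characteristic polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}, which was adapted to sparse matrices in \cite{coste23,clz}. The additional ingredient is an $L^s$ bound with no exponential loss. Part 2) is the main difficulty. In Section \ref{s:lower} we prove it under (a), by showing that power sums of the eigenvalues cannot concentrate, even when their order is a large multiple of $\log n$. The argument needs no estimate of a smallest singular value. Section \ref{s:rest} treats the case where (a) fails and (b) holds. The corollaries are derived in Section \ref{s:formula}.

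\subsection{Notation}
Put $\phi_n(s)=\int w^s\dd\nu_n$. For $s>1$, the interval $(0,\eta]$ contributes at most $\eta^{s-1}$ to this integral, so $\phi_n(s)\to\phi(s)$. Under (b) the masses of the $\nu_n$ are bounded, and the convergence holds for all $s>0$. We often omit the index $n$ of a matrix. Define
\[
  X=M-J=K(I-J),\qquad f_n(z)=\det(I-zX).
\]
Since $M1_n=1_n$, $X1_n=0$, and $M$ and $X$ agree modulo $1_n$, we have $f_n(z)=\prod_{i\ge2}(1-\lambda_i(M)z)$. The rows $x_1',\ldots,x_n'$ of $X$ are i.i.d.\ with mean 0. By a \emph{fresh row} we mean a copy of $x_1$ independent of everything else. The principal submatrix of $X$ indexed by $T$ is $X_T$, and $e_1,\ldots,e_n$ is the standard basis.

If $g$ is analytic near the circle $|z|=1/r$, then $g[k]$ denotes its $k$th Laurent coefficient there, and $\|g\|_r$ the maximum of $|g|$ on the circle. Thus $|g[k]|\le\|g\|_r\,r^k$.

A \emph{path} $\vf i=(i_0,\ldots,i_k)$ has distinct vertices, length $|\vf i|=k\ge0$, and weight $w(\vf i)=K_{i_0i_1}\cdots K_{i_{k-1}i_k}$. A \emph{cycle} $\vf j$ is a directed cycle without repeated vertices, possibly a loop, and its length and weight are defined in the same way. The letter $C$ denotes constants that do not depend on $n$, which is always taken large. We write $Z_n=O_P(a_n)$ if $Z_n/a_n$ is tight, and $a_+=\max(a,0)$.

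\section{Upper bound of the characteristic polynomial}\label{s:upper}
The coefficients of $f_n$ are sums of principal minors. They are controlled by the following.

\begin{lemma}\label{l:Ls}
  Let $1\le s\le2$ and $1\le k\le n$. For any family $\Cal F$ of $k$-subsets of $\{1,\ldots,n\}$,
  \[
    \mean\Big|\sum_{T\in\Cal F}\det X_T\Big|^s
    \le2(k+1)\,\phi_n(s)^k\,|\Cal F|\Big/\binom nk.
  \]
\end{lemma}
\begin{proof}
  By exchangeability, we may write $K_{ij}=\sum_aW_{ia}\cf{\pi_i(a)=j}$, where $W$ is a copy of $K$ and $\pi_1,\ldots,\pi_n$ are uniform permutations, all independent. Put $y_{iaj}=\cf{\pi_i(a)=j}-1/n$, so that $X_{ij}=\sum_aW_{ia}y_{iaj}$. For a $k$-set $T$ and $\vf a=(a_i)_{i\in T}$, put $D_{T,\vf a}=\det(y_{ia_ij})_{i,j\in T}$. Then
  \[
    \det X_T=\sum_{\vf a}D_{T,\vf a}\prod_{i\in T}W_{ia_i}.
  \]
  We claim that for any complex numbers $c_{T,\vf a}$,
  \begin{align}\label{e:RT}
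    \mean\Big|\sum_{T,\vf a}c_{T,\vf a}D_{T,\vf a}\Big|^s
    \le\frac{(k+1)\,k!}{(n-1)^k}\sum_{T,\vf a}|c_{T,\vf a}|^s.
  \end{align}

  Let $s=1$. Split each row of $D_{T,\vf a}$ into its indicator part and its constant part. Determinants with two constant rows vanish, so only $k+1$ remain. Each is bounded in absolute value by a permanent with mean $k!/n^k$. This gives \eqref{e:RT}.

  Let $s=2$. Terms with different $T$ are orthogonal, because the $\pi_i$ are independent and the $y_{iaj}$ are centered. For fixed $i$,
  \[
    \mean y_{iaj}y_{ibm}=\frac{(\cf{a=b}-1/n)(\cf{j=m}-1/n)}{n-1},
  \]
  which is $(n-1)^{-1}$ times a projection matrix. So for fixed $T$, the Gram matrix of all the products $\prod_{i\in T}y_{ia_ij_i}$ has norm at most $(n-1)^{-k}$. Each $D_{T,\vf a}$ is a signed sum of $k!$ of these products, and different $\vf a$ use different products. This gives \eqref{e:RT}.

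  The case $1<s<2$ follows from the Riesz--Thorin theorem. Finally, apply \eqref{e:RT} conditionally on $W$, and use $\mean\sum_aW_{ia}^s=\phi_n(s)$ and $\binom nkk!\le2(n-1)^k$.
\end{proof}

For a family $\Cal F$ of nonempty subsets of any sizes, put $f_{\Cal F}(z)=\sum_{T\in\Cal F}(-z)^{|T|}\det X_T$. Let $1<s\le2$ and $r>\phi(s)^{1/s}$. Suppose that for each $k$, $\Cal F$ contains at most a fraction $k^2\eta$ of the $k$-subsets. Summing the $L^s$ norms of the coefficients gives
\begin{align}\label{e:family}
  \mean\|f_{\Cal F}\|_r\le C\eta^{1/s}.
\end{align}
As $\phi$ is continuous on $[1,2]$, every $r>\rho$ is admissible for some $s$. In particular, $(f_n)$ is tight in the space of analytic functions on $\{|z|<1/\rho\}$.

\section{Convergence of outlying eigenvalues}\label{s:conv}
Since $X$ is a rank one perturbation of $K$, we have the identity of rational functions
\begin{align}\label{e:factor}
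  f_n(z)=q_n(z)\cdot n^{-1}1_n'(I-zK)^{-1}1_n,\qquad q_n(z):=\det(I-zK).
\end{align}
The second factor will be compared with $H_n(z)=n^{-1}\sum_{\vf i}w(\vf i)z^{|\vf i|}$, the sum being over all paths.

\begin{lemma}\label{l:paths}
  For $k<n$, $\mean H_n[k]=\phi_n(1)^k\prod_{j\le k}(1-j/n)$ and $\var H_n[k]\le(k+1)^2/n$. The nonnegative difference $n^{-1}1_n'K^k1_n-H_n[k]$ has mean at most $k^2/n$.
\end{lemma}
\begin{proof}
  The mean follows from the independence of the rows. In $\mean H_n[k]^2$, pairs of disjoint paths contribute at most $(\mean H_n[k])^2$. Fix $\vf i$, and consider the paths that first meet $\vf i$ after $j$ steps, $0\le j\le k$. The sum over their later steps is at most 1. Their first $j$ steps use rows outside $\vf i$, and have total expected weight at most $k+1$. So intersecting pairs contribute at most $n^{-2}(k+1)^2\sum_{\vf i}\mean w(\vf i)\le(k+1)^2/n$. Likewise, the walks whose first repetition occurs at step $j$ contribute at most $j/n$ to the mean of $n^{-1}1_n'K^k1_n$.
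\end{proof}

Put $Z_k=\sum_{w\in\Pi_k}w-\phi(1)^k/k$ and
\[
  f(z)=\exp\Big\{-\sum_{k\ge1}Z_kz^k\Big\}\prod_{k\ge1}\prod_{w\in\Pi_k}(1-wz^k)e^{wz^k}.
\]

\begin{prop}\label{p:conv}
  Almost surely, $f$ is analytic on $\{|z|<1/\rho\}$, and its zeros there are the reciprocals of the points of $\Cal E$. As $n\toi$, $f_n\to f$ in distribution, for uniform convergence on compact subsets of this disc.
\end{prop}
\begin{proof}
  Let $r>\phi(s)^{1/s}$ with $1<s\le2$. The compensated Poisson integral has norm at most 2 on $L^1$ and is an isometry on $L^2$. Hence $\mean|Z_k|^s\le2\phi(s)^k$, and $\sum|Z_k|r^{-k}<\infty$ almost surely. Also, $\sum_k\sum_{w\in\Pi_k}(wr^{-k})^s$ has finite mean, so the same sum with exponent 2 is finite almost surely. The product therefore converges absolutely and uniformly on $|z|\le1/r$. This proves the first assertion.

  By tightness, it remains to show that any finite set of coefficients converges jointly. First suppose that for some integer $A$, all nonzero entries of $K_n$ exceed $1/A$. Then a row has at most $A$ of them, and $j$ prescribed entries of a row are all nonzero with probability $O(n^{-j})$. Consider the joint factorial moments of the numbers of cycles with given lengths and with weights in given continuity sets. Tuples of disjoint cycles give, in the limit, the moments of the $\Pi_k$. If two of the cycles in a tuple intersect, then the union has more edges than vertices, so such tuples contribute $O(1/n)$. Hence the cycle weights converge jointly to $(\Pi_k)$, and with probability tending to 1 the cycles of bounded length are disjoint. By the cycle expansion of a determinant, the coefficients of $q_n$ converge to those of the formal product $\prod_k\prod_{w\in\Pi_k}(1-wz^k)$. By Lemma \ref{l:paths}, the coefficients of the second factor in \eqref{e:factor} converge in probability to those of
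  \[
    (1-\phi(1)z)^{-1}=\exp\Big\{\sum_{k\ge1}\phi(1)^kz^k/k\Big\}.
  \]
  The product of the two series is $f$.

  In general, choose $1/A$ not an atom of $\nu$, where now $A$ may be any real number greater than 1. Let $f_n^A$ be obtained by deleting the entries of $K_n$ that are at most $1/A$. The preceding case applies to $f_n^A$. By \eqref{e:RT} with $s=2$, $\mean|f_n[k]-f_n^A[k]|^2\le2k(k+1)/A$. Realize $\Pi_k$ as the image of a Poisson process on $(0,1]^k$. Then by monotone convergence, the coefficients of the limit of $f_n^A$ tend to those of $f$ as $A\toi$. This finishes the proof.
\end{proof}

Part 1) of Theorem \ref{t:main} follows from Proposition \ref{p:conv} and Hurwitz's theorem.

\section{Lower bound by anticoncentration of power sums}\label{s:lower}
The result of this section is the following.

\begin{prop}\label{p:lower}
  Suppose $\nu$ is neither zero nor a unit point mass, and {\rm(a)} holds. Fix $l\ge1$ and $\epsilon>0$. The probability that $X$ has at most $l$ eigenvalues of modulus greater than $\rho e^{-2\epsilon}$ tends to 0.
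\end{prop}

We set aside a small fraction of the rows. Given the other rows, a power sum of the eigenvalues is, to first order, a sum of independent terms, one for each row set aside. We show that a vector of many consecutive power sums is then too spread out to be accounted for by $l$ eigenvalues.

We begin with the parameters. The function $\phi(t)\rho^{-t}$ is convex, is at least 1 on $[0,2]$, and equals 1 at a minimizer $s_*$ of \eqref{e:rho}. It is strictly convex where it is finite, for otherwise $\nu$ would be the unit mass at $\rho$. So it is nonincreasing on $[0,s_*]$ and exceeds 1 at $0.9s_*$. Put
\[
  d=150\,l,\qquad N=\lceil2\epsilon^{-1}\log n\rceil,\qquad
  \Delta=e^{\delta N},\qquad\sigma=\rho e^{-\delta},
\]
where $\delta\in(0,\epsilon)$ is fixed and so small that
\begin{align}\label{e:delta}
  \phi(0.9s_*)\rho^{-0.9s_*}>e^{3\delta},\qquad\Delta^{5l+5}\le n^{1/24}.
\end{align}
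Choose $s\in(1,2]$ close to $s_*$, and then $r$, so that
\[
  0.8s<0.9s_*,\qquad\phi(s)^{1/s}<r<\rho e^{\delta/10},
\]
and so that almost surely $f$ has no zero on $|z|=1/r$. The last condition excludes only countably many $r$. All Laurent coefficients below refer to this circle, and $\|\cdot\|=\|\cdot\|_r$. Note that $r/\sigma\le e^{1.1\delta}$. With $\gamma=e^{0.8s\delta}$, considering $t\le0.9s_*$ and $t\ge0.9s_*$ separately gives
\begin{align}\label{e:gamma}
  \phi(t)\sigma^{-t}>\gamma,\qquad0\le t\le2.
\end{align}

For an integer $A$ and a function $h$ on $(0,\infty)$, define
\[
  \Cal Th(y)=\int_{(1/A,1]}h(wy/\sigma)\,\nu_n(\mathrm dw).
\]

\begin{lemma}\label{l:sub}
  There are constants $A$ and $y_0\in(0,1/2]$, and for each large $n$ a function $h$, such that
  \[
    \Cal Th\ge\gamma h,\qquad0\le h(y)\le Cy^2\cf{y\le1},
  \]
  and on $(0,2y_0]$ the ratio $h(y)/y^2$ is constant and at least 1.
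\end{lemma}
\begin{proof}
  Let $\mu_A(t)=\int_{(1/A,1]}(w/\sigma)^t\dd\nu$. By \eqref{e:delta}, \eqref{e:gamma}, monotone convergence and compactness, we can fix $A$ with $\mu_A>\gamma$ on $[0,2]$ and $\mu_A(0)>e^{3\delta}>\mu_A(s_*)$. By convexity, $\inf_{t\le2}\mu_A(t)>\gamma$.

  Let $\zeta_1,\zeta_2,\ldots$ be i.i.d., with the law of $\log(w/\sigma)$ under the probability measure $(w/\sigma)^2\dd\nu/\mu_A(2)$ on $(1/A,1]$. Since $\mu_A(0)>\mu_A(s_*)$, we have $\pr\{\zeta_1<0\}>0$. By Cram\'er's theorem, as $L\toi$, the $L$th root of
  \[
    \int_{(1/A,1]^L}\Big(\frac{w_1\cdots w_L}{\sigma^L}\Big)^2
    \cf{w_1\cdots w_L<\sigma^L}\dd\nu^{\otimes L}
    =\mu_A(2)^L\pr\{\zeta_1+\cdots+\zeta_L<0\}
  \]
  tends to $\inf_{t\le2}\mu_A(t)$. Fix $L$ for which the integral exceeds $\gamma^L$. By lower semicontinuity, the same holds with $\nu_n$ in place of $\nu$ for large $n$.

  It follows that $h_0(y)=y^2\cf{y\le A^{-L}}$ satisfies $\Cal T^Lh_0\ge\gamma^Lh_0$. Then $h=\sum_{j=0}^{L-1}\gamma^{-j}\Cal T^jh_0$ has the stated properties, with $2y_0=(\sigma/A)^L$.
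\end{proof}

Let $S=\{1,\ldots,\lceil n\Delta^{-0.6s}\rceil\}$ and $\kappa=|S|/n$. Let $Y$ be the matrix $X$ with its rows in $S$ replaced by 0, and put
\[
  F(z)=\det(I-zY),\qquad G(z)=(I-zY)^{-1},\qquad
  \omega=\min\Big(1,\ \min_{|z|=1/r}|F(z)|\Big).
\]
If $\omega=0$, set $G=0$. Write $f_n=F+F_1+F_2$, where $F_1$ collects the minors $\det X_T$ with $|T\cap S|=1$, and $F_2$ those with $|T\cap S|\ge2$. By \eqref{e:family},
\begin{align}\label{e:F12}
  \mean\|F_1\|\le C\kappa^{1/s},\qquad\mean\|F_2\|\le C\kappa^{2/s}.
\end{align}
Together with Proposition \ref{p:conv} and the choice of $r$, this shows that $1/\omega=O_P(1)$. By the formula for the determinant of a rank one perturbation, when $\omega>0$,
\begin{align}\label{e:V}
  F_1=-FV,\qquad V(z):=z\sum_{i\in S}x_i'G(z)e_i.
\end{align}

To find the spread of $V$, we follow a random combination of the columns $Ge_i$. Let $u$ be independent of $X$, with $u_i=0$ for $i\notin S$. For $i\in S$ let the $u_i$ be independent, equal to $1$ and $-1$ with probability $\kappa/2$ each, and 0 otherwise. Let $g$ be a real polynomial of degree less than $d$ with $\max_j|g[j]|=1$. The estimates below are uniform in $g$. Put $v=gGu$. Its coefficients are real vectors, and since $v=gu+zYv$,
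\begin{align}\label{e:rec}
  v_i[k]=g[k]u_i\quad(i\in S),\qquad v_i[k]=x_i'v[k-1]\quad(i\notin S).
\end{align}
With $x$ a fresh row, define the random characteristic functions
\[
  \psi_k(\theta)=\frac1n\sum_{i=1}^ne^{\im\theta v_i[k]},\qquad
  \psi^\circ_k(\theta)=\frac1{n-|S|}\sum_{i\notin S}e^{\im\theta v_i[k]},\qquad
  \chi_k(\theta)=\mean\big[e^{\im\theta x'v[k-1]}\,\big|\,Y,u\big].
\]
The next lemma says that they nearly obey an inequality for the smoothing transformation \cite{dl}, as if the rows were drawn anew at each step. It remains valid long after the neighborhoods of depth $k$ have ceased to be trees. Let $W_1\ge W_2\ge\cdots$ be the ranked entries of an independent row of $K$, and let $\mean_W$ denote expectation over them.

\begin{lemma}\label{l:step}
  Uniformly in $k\ge1$ and $|\theta|\le n^{1/12}r^{-k}$,
  \begin{gather}
    \mean\big[\omega\,|\psi^\circ_k(\theta)-\chi_k(\theta)|\big]\le Cn^{-1/24},\label{e:stepA}\\
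    \mean\Big[\omega\Big(|\chi_k(\theta)|-\mean_W\prod_{a:\,W_a>1/A}|\psi_{k-1}(W_a\theta)|\Big)_+\Big]
    \le Cn^{-1/24}.\label{e:stepB}
  \end{gather}
\end{lemma}
\begin{proof}
  Put $\beta=1/12$. Fix distinct $i_1,i_2\notin S$ and let $\tilde S=S\cup\{i_1,i_2\}$. A tilde will indicate that all the rows in $\tilde S$ are replaced by 0, with $u$ unchanged. Let $\eta_1=x_{i_1}$ and $\eta_2=x_{i_2}$, and let $\eta_3,\eta_4$ be fresh rows. These four vectors are i.i.d.\ and independent of $(\tilde Y,u)$.

  For $i\in\tilde S$, the polynomial $-z\tilde F\eta_a'\tilde Ge_i$ has the law of $f_{\Cal F}$ with $\Cal F=\{T:T\cap\tilde S=\{i\}\}$. This family contains at most a fraction $m/n$ of the $m$-subsets. Hence, for $a\le4$ and $b\le2$,
  \[
    \mean\|F-\tilde F\|\le Cn^{-1/2},\qquad
    \mean\|\tilde F\eta_a'\tilde Ge_{i_b}\|\le Cn^{-1/2},\qquad
    \mean\|\tilde F\eta_a'\tilde Gu\|\le C.
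  \]
  The first two bounds are instances of \eqref{e:family}. For the third, apply Lemma \ref{l:Ls} to each coefficient, after using $\mean_u|\sum u_ic_i|^s\le(\sum c_i^2)^{s/2}\le\sum|c_i|^s$.

  Let $\Cal G$ be the event that $\omega\ge n^{-\beta}$ and that the three kinds of norms are at most $n^{\beta-1/2}$, $n^{\beta-1/2}$ and $n^\beta$, respectively. Since $|\omega-\tilde\omega|\le\|F-\tilde F\|$, Markov's inequality gives
  \begin{align}\label{e:bad}
    \mean[(\omega+\tilde\omega)\cf{\Cal G^c}]\le Cn^{-\beta}.
  \end{align}
  On $\Cal G$ we have $\|\eta_a'\tilde Ge_{i_b}\|\le2n^{2\beta-1/2}$ and $\|\eta_a'\tilde v\|\le Cn^{2\beta}$. The resolvent identity reads
  \[
    \eta_a'v=\eta_a'\tilde v+z\sum_{b=1}^2(\eta_a'\tilde Ge_{i_b})(\eta_b'v).
  \]
  Using it first for $a=1,2$ and then for all $a\le4$, we get on $\Cal G$
  \begin{align}\label{e:stable}
    \|\eta_a'v\|\le Cn^{2\beta},\qquad\|\eta_a'(v-\tilde v)\|\le Cn^{4\beta-1/2}.
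  \end{align}

  Put $E_a=\exp(\im\theta\eta_a'v[k-1])$. By \eqref{e:stable}, $|E_a-\tilde E_a|\le Cn^{5\beta-1/2}=Cn^{-\beta}$ on $\Cal G$. Expanding the square, and using \eqref{e:rec}, symmetry and \eqref{e:bad},
  \begin{align*}
    \mean\big[\omega|\psi^\circ_k(\theta)-\chi_k(\theta)|^2\big]
    &=\mean\big[\omega(E_1-E_3)\overline{(E_2-E_4)}\big]+O(1/n)\\
    &=\mean\big[\tilde\omega(\tilde E_1-\tilde E_3)\overline{(\tilde E_2-\tilde E_4)}\big]+O(n^{-\beta}).
  \end{align*}
  The last expectation is 0, because the $\tilde E_a$ are i.i.d.\ given $(\tilde Y,u)$. The Cauchy--Schwarz inequality now gives \eqref{e:stepA}.

  For \eqref{e:stepB}, put $t=v[k-1]$. Write the fresh row as $x=\sum_aW_a(e_{\pi(a)}-1_n/n)$, with $\pi$ a uniform permutation. Draw independent uniform indices $b_1,\ldots,b_A$. Except with probability $O(1/n)$, the $2A$ indices $b_a$ and $\pi(a)$, $a\le A$, are distinct. Conditionally on this, exchanging the positions $\pi(a)$ and $b_a$ for every $a\le A$ yields a row $\hat x$ with the same law as $x$. Moreover,
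  \[
    \hat x't=\sum_{a\le A}W_at_{b_a}+B+\sum_{a\le A}W_{\pi^{-1}(b_a)}(t_{\pi(a)}-t_{b_a}),
  \]
  where $B$ does not depend on the $b_a$. If the last sum is dropped, then averaging $e^{\im\theta\hat x't}$ over the $b_a$ gives a number of modulus $\prod_{a\le A}|\psi_{k-1}(W_a\theta)|$. This is at most the product in \eqref{e:stepB}, as $W_a\le1/A$ for $a\ge A$.

  It remains to bound the last sum. We have $\mean W_{\pi^{-1}(b_a)}\le1/n$. By \eqref{e:rec}, \eqref{e:bad} and \eqref{e:stable}, $\mean[\omega\cf{|\theta t_i|>Cn^{3\beta}}]\le Cn^{-\beta}$ for every $i$. So $\theta$ times the last sum is $O(n^{4\beta-1})$, outside an event on which the integral of $\omega$ is $O(n^{-\beta})$. This proves \eqref{e:stepB}.
\end{proof}

Put $\theta_k=\sigma^{d-k}$.

\begin{lemma}\label{l:cf}
  Uniformly in $g$ and in $\Delta^{-1/30}\le y\le y_0$,
  \[
    \mean\Big[\omega\,\Big|\mean\big[e^{\im y\theta_N(gV)[N]}\,\big|\,Y\big]\Big|\Big]\le C\Delta^{-5l}.
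  \]
\end{lemma}
\begin{proof}
  Let $b_k=c_0\kappa^2e^{0.7s\delta k}$, with $c_0>0$ a small constant. Note that $b_N\le C\Delta^{-s/2}\to0$. For $y>0$, define
  \[
    D_k(y)=1-|\psi_k(y\theta_k)|,\qquad R_k(y)=(b_kh(y)-D_k(y))_+,\qquad
    \varepsilon_k=\sup_{y>0}y^{-s}\mean[\omega R_k(y)].
  \]
  The supremum may be restricted to $[y_0,1]$. Indeed, $R_k=0$ for $y>1$. If $y<y_0$, choose an integer $m$ with $my\in[y_0,2y_0]$. For any real random variable $Z$, $1-|\mean e^{\im Z}|=\min_a\mean[1-\cos(Z-a)]$. Since $1-\cos mt\le m^2(1-\cos t)$, it follows that $D_k(my)\le m^2D_k(y)$. As $h(my)=m^2h(y)$ and $s\le2$, we get $y^{-s}R_k(y)\le(my)^{-s}R_k(my)$.

  We bound $\varepsilon_k$ by induction, starting from an index $j<d$ with $|g[j]|=1$. Except with probability $O(1/(n\kappa^2))=O(n^{-1/2})$, each of the values $\pm1$ occurs at least $n\kappa^2/4$ times among the $v_i[j]$, $i\in S$. Pairing opposite values gives, for $y\le1$,
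  \[
    D_j(y)\ge\tfrac12\kappa^2(1-\cos y\theta_j)\ge\tfrac18\kappa^2\sigma^{2d}y^2\ge b_jh(y),
  \]
  if $c_0$ is small enough. Hence $\varepsilon_j\le Cn^{-1/2}$.

  Let $j<k\le N$ and $y\le1$. Then $y\theta_kr^k\le\Delta^{1.1}\le n^{1/12}$, so Lemma \ref{l:step} applies to $\theta=y\theta_k$. For numbers $p_a,q_a\in[0,1]$,
  \[
    1-\prod(1-p_a)\ge\Big(1-\sum q_a\Big)\sum q_a-\sum(q_a-p_a)_+.
  \]
  Take $p_a=D_{k-1}(W_ay/\sigma)$ and $q_a=b_{k-1}h(W_ay/\sigma)$, for those $a$ with $W_a>1/A$. Then $\sum q_a\le Cb_N$, and Lemma \ref{l:sub} gives
  \[
    1-\mean_W\prod_{a:\,W_a>1/A}|\psi_{k-1}(W_ay\theta_k)|
    \ge(1-Cb_N)\gamma b_{k-1}h(y)-\Cal TR_{k-1}(y).
  \]
  For large $n$, $(1-\kappa)(1-Cb_N)\gamma b_{k-1}\ge b_k$. Also $1-|\psi_k|\ge(1-\kappa)(1-|\psi^\circ_k|)$, and
  \[
    \mean[\omega\,\Cal TR_{k-1}(y)]\le\phi_n(s)\sigma^{-s}\varepsilon_{k-1}y^s
    \le e^{2.2\delta}\varepsilon_{k-1}y^s.
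  \]
  Therefore, by \eqref{e:stepA} and \eqref{e:stepB}, both
  \[
    \mean[\omega R_k(y)]\quad\text{and}\quad
    \mean\big[\omega\big(b_kh(y)-1+|\chi_k(y\theta_k)|\big)_+\big]
  \]
  are at most $e^{2.2\delta}\varepsilon_{k-1}y^s+Cn^{-1/24}$. The first bound, for $y\in[y_0,1]$, gives $\varepsilon_k\le e^{2.2\delta}\varepsilon_{k-1}+Cn^{-1/24}$. Iterating it and then using the second bound,
  \begin{align}\label{e:end}
    \mean\big[\omega\big(b_Nh(y)-1+|\chi_N(y\theta_N)|\big)_+\big]\le C\Delta^{2.2}n^{-1/24}.
  \end{align}

  We now average over $u$. Let $x$ and $\hat x$ be fresh rows. For $i\in S$, put $t_i=y\theta_N(x-\hat x)'(gGe_i)[N-1]$, and let
  \[
    Q=\sum_{i\in S}\mean[1-\cos t_i\mid Y].
  \]
  Since $\mean_u\cos(\sum u_it_i)=\prod[1-\kappa(1-\cos t_i)]\ge1-\kappa\sum(1-\cos t_i)$,
  \[
    \mean\big[1-|\chi_N(y\theta_N)|\,\big|\,Y\big]
    \le\mean\big[1-|\chi_N(y\theta_N)|^2\,\big|\,Y\big]\le\kappa Q.
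  \]
  By Jensen's inequality, $\mean[\omega(b_Nh(y)-\kappa Q)_+]$ obeys the bound in \eqref{e:end}. For $y$ in the stated range,
  \[
    b_Nh(y)\ge c_0\kappa\Delta^{0.1s-1/15}\ge c_0\kappa\Delta^{1/30},\qquad\kappa\ge\Delta^{-1.2}.
  \]
  Hence, by \eqref{e:delta},
  \[
    \mean[\omega\cf{Q<c_0\Delta^{1/30}/2}]\le C\Delta^{3.4}n^{-1/24}\le C\Delta^{-5l}.
  \]

  Finally, given $Y$, $(gV)[N]=\sum_{i\in S}x_i'(gGe_i)[N-1]$ is a sum of independent terms. The squared modulus of its characteristic function at $y\theta_N$ is $\prod_{i\in S}\mean[\cos t_i\mid Y]\le e^{-Q}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
  Let $\vf V=(V[N-j])_{0\le j<d}$. Esseen's inequality \cite{esseen} states that for any random vector $Z\in\mathbb R^d$ and $\tau>0$,
  \[
    \sup_a\pr\{|Z-a|_\infty\le1/\tau\}\le C_d\,\tau^{-d}\int_{|t|_\infty\le\tau}|\mean e^{\im t'Z}|\dd t.
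  \]
  Apply it to $\vf V$, conditionally on $Y$, with $\tau=y_0\theta_N\le\sigma^{-N}$. If $|t|_\infty=y\theta_N$, then $t'\vf V=y\theta_N(gV)[N]$ for a polynomial $g$ as above. The range $y<\Delta^{-1/30}$ has relative volume $C\Delta^{-d/30}=C\Delta^{-5l}$, and Lemma \ref{l:cf} covers the rest. Thus
  \begin{align}\label{e:ball}
    \mean\Big[\omega\sup_a\pr\{|\vf V-a|_\infty\le\sigma^N\mid Y\}\Big]\le C\Delta^{-5l}.
  \end{align}

  Let $P_k(X)$ be the sum of $\lambda^k/k$ over the eigenvalues of $X$ with $|\lambda|<r$, and define $P_k(Y)$ likewise. With probability tending to 1, $\|f_n/F-1\|<1/2$. Then $\log(f_n/F)$ is analytic near the circle. Expanding its derivative in partial fractions shows that its $k$th coefficient is $P_k(Y)-P_k(X)$ for $k\ge1$. On the other hand, by \eqref{e:F12} and \eqref{e:V}, $\|\log(f_n/F)+V\|=O_P(\kappa^{2/s})$. Since $\kappa^{2/s}r^N\le C\Delta^{-0.1}\sigma^N$,
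  \begin{align}\label{e:lin}
    V[k]=P_k(X)-P_k(Y)+O_P(\Delta^{-0.1}\sigma^N),\qquad N-d<k\le N.
  \end{align}

  Suppose $X$ has at most $l$ eigenvalues of modulus greater than $\rho e^{-2\epsilon}$. For $k$ as in \eqref{e:lin}, the other eigenvalues contribute at most $Cn(\rho e^{-2\epsilon})^N\le C\sigma^N/n$ to $P_k(X)$. Replace each remaining term's eigenvalue by the nearest point of a fixed $\Delta^{-2}$-net of $\{|\lambda|\le r\}$. This changes $P_k(X)$ by at most $lr^{k-1}\Delta^{-2}=o(\sigma^N)$, and there are $O(\Delta^{4l})$ possible outcomes. So, outside an event of probability $o(1)$, $\vf V$ lies within $\sigma^N$ of one of $O(\Delta^{4l})$ points determined by $Y$. By \eqref{e:ball}, the integral of $\omega$ over the latter event is $O(\Delta^{-l})$. As $1/\omega=O_P(1)$, its probability tends to 0.
\end{proof}

\section{Lower bound due to the uniform jumps}\label{s:rest}
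If (a) fails, the eigenvalues near the circle of radius $\rho$ come from the second factor in \eqref{e:factor}. Under (b), we show that $f_n$ grows like a power of $n$ just outside $\{|z|\le1/\rho\}$. As in Jentzsch's theorem on the partial sums of a power series, this forces many zeros.

\begin{prop}\label{p:rest}
  Suppose {\rm(b)} holds and $\phi(t)<\rho^t$ for some $t\in(0,1)$. Fix $l\ge1$ and $R>1/\rho$. The probability that $f_n$ has at most $l$ zeros in $\{|z|<R\}$ tends to 0.
\end{prop}
\begin{proof}
  The convex function $\phi(s)\rho^{-s}$ is less than 1 at $t$, at least 1 on $[1,2]$, and equal to 1 somewhere in $[1,2]$. This can only happen at $s=1$, so $\rho=\phi(1)$. Decreasing $R$, we may assume that $\phi_n(t)R^t\le\vartheta<1$ for large $n$.

  The determinant $q_n$ is the sum of $\prod(-w(\vf j)z^{|\vf j|})$ over all collections of disjoint cycles. For a path $\vf i$, let $q_{\vf i}$ be the same sum restricted to the collections that avoid $\vf i$. By \eqref{e:factor} and the path expansion of the adjugate matrix,
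  \begin{align}\label{e:adj}
    f_n(z)=n^{-1}\sum_{\vf i}w(\vf i)z^{|\vf i|}q_{\vf i}(z).
  \end{align}
  Put $U_L=\sum_{|\vf j|>L}w(\vf j)R^{|\vf j|}$, the sum being over cycles. For a path or a cycle of length $k$, the $t$th moment of the weight is $(\phi_n(t)/n)^k$. Since $x\mapsto x^t$ is subadditive,
  \begin{align}\label{e:frac}
    \mean U_L^t\le C\vartheta^L,\qquad\mean H_n(R)^t\le Cn^{1-t}.
  \end{align}
  On $|z|\le R$, both $|q_n|$ and $|q_{\vf i}|$ are at most $e^{U_0}=O_P(1)$. Hence, with probability tending to 1,
  \begin{align}\label{e:up}
    \max_{|z|\le R}|f_n(z)|\le n^{1/t},\qquad\max_{|z|\le1/2}|f_n(z)|\le\log n,
  \end{align}
  the second bound being due to tightness.

  Next we bound $|f_n|$ from below at one point. It is enough to work along a subsequence on which the tight sequence $q_n$ converges in distribution on $\{|z|<R\}$. The limit is analytic and equals 1 at 0. By Fubini's theorem, there is a nonrandom $z_0\in(1/\rho,R)$ at which it is almost surely nonzero. Thus $1/q_n(z_0)=O_P(1)$.

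  Let $B_L$ be the sum of $w(\vf i)R^{|\vf i|}$ over the paths that meet a cycle $\vf j$ with $|\vf j|\le L$ and $w(\vf j)>0$. We claim that $B_L=O_P(1)$ for each $L$. If $|\vf i|=k$, there are at most $L(k+2)^L$ patterns of intersection of $\vf i$ and $\vf j$. In each, the union is connected and contains a cycle, so its number of edges $e$ is at least its number of vertices. A row indexed by a vertex of $\vf j$ has one or two prescribed entries. By (b), these are nonzero with probability $O(n^{-1})$ or $O(n^{-2})$, respectively. Every other row used by $\vf i$ contributes $\phi_n(t)/n$ to the $t$th moment. Hence
  \[
    \mean[w(\vf i)^t\cf{w(\vf j)>0}]\le C_L\phi_n(t)^kn^{-e},\qquad
    \mean B_L^t\le C_L\sum_k(k+2)^L\vartheta^k,
  \]
  which proves the claim.

  If $\vf i$ is not counted in $B_L$, then every collection of positive weight that meets $\vf i$ contains a cycle longer than $L$. In that case $|q_{\vf i}(z_0)-q_n(z_0)|\le e^{U_0}U_L$. So by \eqref{e:adj},
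  \[
    |f_n(z_0)|\ge\big(|q_n(z_0)|-e^{U_0}U_L\big)H_n(z_0)-2e^{U_0}B_L/n.
  \]
  Take $k=\lfloor\log n/(4\log(1/\rho))\rfloor$, noting that $\rho<1$ because $\phi(1)\le\phi(t)<\rho^t\le1$. By Lemma \ref{l:paths}, $\mean H_n[k]=\rho^kn^{o(1)}$ and $H_n[k]/\mean H_n[k]\to1$ in probability. Since $\rho z_0>1$, there is $a>0$ such that $H_n(z_0)\ge H_n[k]z_0^k\ge n^{2a}$ with probability tending to 1. Letting $n\toi$ and then $L\toi$, and using \eqref{e:frac}, we obtain
  \begin{align}\label{e:low}
    \pr\{|f_n(z_0)|\ge n^a\}\to1.
  \end{align}

  It remains to show that for large $n$, \eqref{e:up} and the event in \eqref{e:low} force more than $l$ zeros. Otherwise, for infinitely many $n$ there is a realization of $f_n$ that satisfies both and has at most $l$ zeros in $\{|z|<R\}$. Let $\Cal B_n$ be the Blaschke product of this disc with these zeros. The zeros have modulus at least 1, so $|\Cal B_n|$ is bounded away from 0 on $|z|\le1/2$. The functions
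  \[
    u_n=\frac{\log|f_n/\Cal B_n|}{\log n}
  \]
  are harmonic and at most $1/t$ on the disc. They are at least 0 at the origin, and at most $o(1)$ on $|z|\le1/2$. By Harnack's inequality they form a normal family. By the maximum principle, every limit vanishes near the origin, and hence everywhere. Then $\log|f_n(z_0)|\le u_n(z_0)\log n=o(\log n)$, a contradiction.
\end{proof}

We can now finish the proof of Theorem \ref{t:main}. The first assertion of part 2) is trivial if $\nu=0$, and otherwise follows from Propositions \ref{p:lower} and \ref{p:rest}. It implies that $\max(\rho,\sev(M_n))-\sev(M_n)\to0$ in probability. By part 1), $\max(\rho,\sev(M_n))$ converges in distribution to
\[
  \Lambda=\sup\big(\{\rho\}\cup\{w^{1/k}:w\in\Pi_k,\ k\ge1\}\big),
\]
whose distribution function is \eqref{e:law}. In the same way, $(|\lambda_2(M_n)|,\ldots,|\lambda_{l+1}(M_n)|)$ converges in distribution to the $l$ largest moduli in $\Cal E$, padded with copies of $\rho$.

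\section{Formulas for the radius}\label{s:formula}
We first verify the remarks that follow Theorem \ref{t:main}. Let $\nu$ be neither zero nor a unit point mass. Then $\phi(s)\rho^{-s}$ is strictly convex on $[1,2]$, so $s_*$ is unique. Let $S_k$ be a random walk whose steps have the law of $\log(w/\rho)$ under the probability measure $(w/\rho)^{s_*}\dd\nu$. Then
\[
  \nu^{(k)}\big((\rho^k,1]\big)=\mean\big[e^{-s_*S_k}\cf{S_k>0}\big]=O(k^{-1/2}).
\]
Indeed, if the steps are nondegenerate, then $S_k$ falls in any given unit interval with probability $O(k^{-1/2})$, uniformly in the interval \cite{esseen}. If they are constant, the bound is clear. It follows that $\Cal E$ is almost surely finite and $\pr\{\Lambda=\rho\}>0$. By \eqref{e:law}, this probability is 1 if and only if $\nu((\rho,1])=0$.

To locate $s_*$ in the two examples, put
\[
  \Theta(s)=s\,\phi'(s)/\phi(s)-\log\phi(s).
\]
The derivative of $s^{-1}\log\phi(s)$ is $s^{-2}\Theta(s)$, and $\Theta'(s)=s(\log\phi)''(s)>0$. So $s_*=1$ if and only if $\Theta(1)\ge0$, and $s_*=2$ if and only if $\Theta(2)\le0$.

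\begin{proof}[Proof of Corollary \ref{c:ER}]
  The matrix has the form \eqref{e:M} with $K_{ij}=(A_n)_{ij}/(c+\sum_m(A_n)_{im})$. Then $\nu_n$ is $p$ times the law of $1/(1+c+\xi_n)$, where $\xi_n\sim\mathrm{Bin}(n-1,p/n)$. So \eqref{e:nu} and (b) hold, and $\phi(s)=p\mean(1+c+\xi)^{-s}$.

  The largest atom of $\nu$ is at $1/(1+c)$. Hence $\Lambda$ is nonrandom if and only if $(1+c)^s\phi(s)\ge1$ on $[1,2]$. The left side decreases in $s$, so this is the stated condition. When it holds, $\phi(s)\rho^{-s}$ decreases as well, and therefore $s_*=2$. This proves 1).

  If $p\le1$, then $\Theta(1)>\Theta(0)=-\log p\ge0$. As $p\toi$, concentration of $\xi$ gives $\phi(2)\sim1/p$ and $\phi'(2)/\phi(2)\sim-\log p$, so $\Theta(2)\to-\infty$. The sets $\{p:\Theta(1)\ge0\}$ and $\{p:\Theta(2)\le0\}$ are thus nonempty, disjoint and closed in $(0,\infty)$. They cannot cover it, which proves 2).
\end{proof}

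\begin{proof}[Proof of Corollary \ref{c:heavy}]
  Take $K_n=M_n$. The ranked entries of a row converge in distribution to the Poisson--Dirichlet law $\mathrm{PD}(\alpha,0)$, and a size-biased pick from the latter has the $\mathrm{Beta}(1-\alpha,\alpha)$ distribution \cite{py,bcc11}. Hence \eqref{e:nu} holds, and $w\,\nu(\mathrm dw)$ is that Beta distribution. This gives $\phi(1)=1$ and the formula for $\rho$. Since $\nu((\rho,1])>0$, the limit $\Lambda$ is nondegenerate. Since $\nu(\{1\})=0$ and $\Cal E$ is finite, $\Lambda<1$ almost surely.

  Finally, $\phi(2)=1-\alpha$, and with $\zeta$ the Riemann zeta function,
  \[
    \Theta(2)=-\log(1-\alpha)-2\sum_{j\ge2}\Big(\frac1{j-\alpha}-\frac1j\Big)
    =\sum_{k\ge1}\Big[\frac1k-2\big(\zeta(k+1)-1\big)\Big]\alpha^k.
  \]
  The first coefficient is negative. The others are positive, because $2(\zeta(k+1)-1)\le2^{3-k}(\zeta(3)-1)<1/k$ for $k\ge2$. So as $\alpha$ runs over $(0,1)$, $\Theta(2)/\alpha$ increases strictly from a negative value to $\infty$. Its unique zero is $\alpha_0$.
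\end{proof}

\end{document}
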